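# Robust Dynamic Programming, One Variable at a Time

Claude

*Autonomous unpublished manuscript*

We give a short proof of the robust dynamic programming theorem of Nilim and El Ghaoui (2005). It covers the whole statement, for uncertainty sets that need be neither convex nor closed: perfect duality, the robust recursion, the optimal policies of both players, and the worst-case evaluation of a given policy.

The proof rests on one observation. Each decision variable occurs in exactly one of the equations that compute the expected cost, and optimizing the cost over that variable amounts to optimizing that equation. The min-max and max-min problems therefore produce the same equations, namely the robust recursion. Linear programming, weak duality, and near-optimal policies are not needed. The same observation handles sequential play, history-dependent policies, and discounted problems.

*Subject classifications:* dynamic programming: Markov, finite state; games: stochastic; programming: robustness.

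## Notation

Inequalities between vectors hold componentwise, and "nondecreasing" refers to this order. We write $\Delta_n$ for the set of probability vectors in $\mathbf R^n$. For a nonempty set $\mathcal P\subseteq\Delta_n$, let $\sigma_{\mathcal P}(v):=\sup_{p\in\mathcal P}p^\top v$. Each map $v\mapsto p^\top v$ with $p\in\Delta_n$ is nondecreasing and 1-Lipschitz for $\|\cdot\|_\infty$, so $\sigma_{\mathcal P}$ has both properties as well.

## 1. Introduction

In a robust Markov decision process, a controller minimizes expected cost against an opponent, nature, who selects the transition probabilities from given sets. Suppose that nature may select each row of each transition matrix separately. Theorem 1 of Nilim and El Ghaoui (2005) says that it then does not matter which player commits first, and that the problem is solved by Bellman's recursion with support functions in place of expectations. This paper looks for the most direct reason why that is true.

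Several proofs are available. Nilim and El Ghaoui combine the linear programming form of the nominal problem with a lemma on monotone constraints and weak duality. They also derive the recursion from a theorem on stochastic games. Iyengar (2005) obtained the recursion independently. Bäuerle and Glauner (2020) extend it to Borel spaces by backward induction with $\epsilon$-optimal policies of nature. Li and Shapiro (2023) study duality under various forms of rectangularity, and Shapiro and Li (2024) obtain duality in a related control model by using Sion's theorem at each stage. For discounted problems, Wang et al. (2023) give a unified treatment of many policy classes, and Grand-Clément (2026) develops the theory by fixed-point and saddle-point methods. Most of these works address more general models. Reduced to the present one, the shortest argument we know is a two-sided verification of the recursion, which we take as our benchmark in §3.2.

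Our ingredients are classical. Moving an optimization through a monotone function is the composition principle of Mitten (1964) and Nemhauser (1966). That an expression can be optimized locally when each variable occurs once is familiar from interval arithmetic (Moore 1966), from its extension to mixed quantifiers (Gardeñes et al. 2001), and from the rules for moving quantifiers inward in logic. The monotone effect of changing a policy at a single state appears in the line theorem of Dadashi et al. (2019). Splitting each stage into a controller's step and a nature's step is done in Appendix A of Nilim and El Ghaoui (2005). Our contribution is to apply the composition principle to *partly optimized* equations, one variable at a time and in any order. We are not aware of an earlier proof of the theorem along these lines.

## 2. Problem Setup

### 2.1. Nominal Problem

The states form a set $\mathcal X=\{1,\dots,n\}$, the actions a set $\mathcal A$ with $m\ge1$ elements, and the stages a set $T=\{0,\dots,N-1\}$. The stage costs $c_t(i,a)$ and terminal costs $c_N(i)$ are real numbers of either sign.

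A controller policy $\pi$ consists of an action $\mathbf a_t(i)$ for each $(t,i)$. A policy of nature $\tau$ consists of a vector $p_i^a(t)\in\Delta_n$ for each $(t,i,a)$. This vector, the $i$th row of the transition matrix $P_t^a$, is the law of the next state when action $a$ is used in state $i$ at stage $t$. The expected cost of the process started from $i_t=i$ at stage $t$ is

$$
w_t(i;\pi,\tau):=\mathbf E\Big(\sum_{s=t}^{N-1}c_s(i_s,\mathbf a_s(i_s))+c_N(i_N)\Big). \tag{1}
$$

For a given initial state $i_0$, we set $C_N(\pi,\tau):=w_0(i_0;\pi,\tau)$.

Conditioning on the next state shows that these costs are computed from $w_N=c_N$ by

$$
q_t(i,a)=c_t(i,a)+p_i^a(t)^\top w_{t+1}, \tag{2}
$$

$$
w_t(i)=q_t(i,\mathbf a_t(i)), \tag{3}
$$

in the order $q_{N-1},w_{N-1},\dots,q_0,w_0$. We call each of these scalar equations a *line*. We call the rows $p_i^a(t)$ and the actions $\mathbf a_t(i)$ the *variables*. Each variable occurs in exactly one line.

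### 2.2. Robust Control Problems

Let $\mathcal P_i^a\subseteq\Delta_n$ be arbitrary nonempty sets. The *rectangular uncertainty property* says that nature's variables range independently over these sets. Both policy spaces are thus products:

$$
\Pi=\prod_{t,i}\mathcal A,\qquad \mathcal T=\prod_{t,i,a}\mathcal P_i^a .
$$

The robust control problem and its dual are

$$
\phi_N:=\min_{\pi\in\Pi}\sup_{\tau\in\mathcal T}C_N(\pi,\tau),\qquad
\psi_N:=\sup_{\tau\in\mathcal T}\min_{\pi\in\Pi}C_N(\pi,\tau). \tag{4}
$$

Writing $\tau_t$ for nature's variables at stage $t$, we also have the sequential game

$$
\phi_N^{\rm seq}:=\min_{\mathbf a_0}\sup_{\tau_0}\cdots\min_{\mathbf a_{N-1}}\sup_{\tau_{N-1}}C_N(\pi,\tau). \tag{5}
$$

Nilim and El Ghaoui write "max" for nature. The suprema are indeed attained when the sets $\mathcal P_i^a$ are closed, by compactness and continuity. Otherwise they may not be (see §5).

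### 2.3. Main Results and Outline

Section 3 proves the finite-horizon theorem, draws two corollaries, and compares the proof with earlier ones. Section 4 carries the argument over to the discounted problem. Section 5 shows by example what goes wrong when a variable occurs in two lines. The theorems and corollaries are known results; only the method of proof is offered as new.

## 3. Finite-Horizon Problem

### 3.1. Robust Dynamic Programming

**Theorem 1 (Nilim and El Ghaoui 2005, Theorem 1).** *Define $v_N=c_N$ and*

$$
v_t(i)=\min_{a\in\mathcal A}\big(c_t(i,a)+\sigma_{\mathcal P_i^a}(v_{t+1})\big),\qquad i\in\mathcal X,\ t\in T. \tag{6}
$$

*The following statements hold at every stage $t$ and state $i$.*

*(a) Perfect duality holds, and $v$ is the optimal value function:*

$$
\min_{\pi\in\Pi}\sup_{\tau\in\mathcal T}w_t(i;\pi,\tau)=\sup_{\tau\in\mathcal T}\min_{\pi\in\Pi}w_t(i;\pi,\tau)=v_t(i). \tag{7}
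$$

*In particular, $\phi_N=\psi_N=v_0(i_0)$.*

*(b) The worst-case cost of any $\pi\in\Pi$ is $\sup_\tau w_t(i;\pi,\tau)=v_t^\pi(i)$, where $v_N^\pi=c_N$ and*

$$
v_t^\pi(i)=c_t(i,\mathbf a_t(i))+\sigma_{\mathcal P_i^{\mathbf a_t(i)}}(v_{t+1}^\pi). \tag{8}
$$

*(c) If all the actions of $\pi^*$ satisfy*

$$
\mathbf a_t^*(i)\in\arg\min_{a\in\mathcal A}\big(c_t(i,a)+\sigma_{\mathcal P_i^a}(v_{t+1})\big), \tag{9}
$$

*then $\pi^*$ is optimal for the controller: $\sup_\tau w_t(i;\pi^*,\tau)=v_t(i)$.*

*(d) If all the rows of $\tau^*$ satisfy*

$$
p_i^a(t)\in\arg\max_{p\in\mathcal P_i^a}p^\top v_{t+1}, \tag{10}
$$

*then $\tau^*$ is optimal for nature: $\min_\pi w_t(i;\pi,\tau^*)=v_t(i)$. Hence $(\pi^*,\tau^*)$ is a saddle point.*

**Proof.** For a variable $x$, let $\operatorname{opt}_x$ denote the supremum over its range if $x$ is a row, and the minimum if $x$ is an action. To *optimize the line of $x$* is to apply $\operatorname{opt}_x$ to the right-hand side of that line. This removes $x$, and turns (2) or (3) into

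$$
q_t(i,a)=c_t(i,a)+\sigma_{\mathcal P_i^a}(w_{t+1}), \tag{2$'$}
$$

$$
w_t(i)=\min_{a\in\mathcal A}q_t(i,a). \tag{3$'$}
$$

**Lemma 1.** *Take the system (2)–(3) with any set of its lines already optimized. Let $z$ be a quantity that it computes, and let $x$ be a remaining variable. For all values of the other remaining variables, $\operatorname{opt}_x z$ equals the value of $z$ after the line of $x$ is optimized too.*

To see this, fix the other variables. Earlier lines do not involve $x$. So the line of $x$ returns a bounded real function $f(x)$, and returns $\operatorname{opt}_x f(x)$ once it is optimized. Later lines depend on $x$ only through the number returned. Each of the forms (2), (3), (2′), (3′) is continuous and nondecreasing in the entries of $q$ and $w$ that it reads. By composition, $z$ is a continuous nondecreasing (possibly constant) function $h:\mathbf R\to\mathbf R$ of the number returned. The lemma therefore says that

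$$
\operatorname{opt}_x h(f(x))=h\big(\operatorname{opt}_x f(x)\big), \tag{11}
$$

which holds because a continuous nondecreasing function preserves suprema and infima of nonempty bounded sets.

Since $\Pi$ and $\mathcal T$ are products, $\min_\pi$ and $\sup_\tau$ are finite strings of operators $\operatorname{opt}_x$. Apply Lemma 1 to these operators in turn, starting with the innermost. Both $\min_\pi\sup_\tau$ and $\sup_\tau\min_\pi$ optimize every line. So both give the system (2′)–(3′), which is (6). This proves (a).

The operator $\sup_\tau$ alone gives the system (2′)–(3), which is (8). This proves (b). The operator $\min_\pi$ alone gives the system (2)–(3′). Finally, (9) says that $w=v$ solves (2′)–(3) when $\pi=\pi^*$, and (10) says that $w=v$ solves (2)–(3′) when $\tau=\tau^*$. Each system determines $w$ from $w_N=c_N$, so (c) and (d) follow. □

The proof never uses the order of the operators, which settles the sequential game.

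**Corollary 1.** *Applying all the operators $\operatorname{opt}_x$ to $C_N$, in any order, gives $v_0(i_0)$. In particular, $\phi_N^{\rm seq}=\phi_N$.*

**Proof.** By Lemma 1, every order gives the system (2′)–(3′). □

Nor does the proof owe its brevity to the restriction to deterministic Markov policies, which Iyengar (2005) does not impose.

**Corollary 2.** *Let both players use the history of states and actions, and let the controller randomize. Both values in (4) remain equal to $v_0(i_0)$, and $\pi^*$ remains optimal.*

**Proof.** Index the lines by the finitely many histories $\eta=(i_0,a_0,\dots,i_t)$. The variables are now $p(\eta,a)\in\mathcal P_{i_t}^a$ and $d(\eta)\in\Delta_m$, and the lines are

$$
q(\eta,a)=c_t(i_t,a)+\sum_j p_j(\eta,a)\,w(\eta,a,j),\qquad w(\eta)=\sum_a d_a(\eta)\,q(\eta,a),
$$

with $w(\eta)=c_N(i_N)$ at stage $N$. Each variable occurs in one line, and every line, optimized or not, is continuous and nondecreasing in $q$ and $w$. So Lemma 1 holds with the same proof. The assignment $w(\eta)=v_t(i_t)$ solves the fully optimized system. It also solves the system in which nature's lines are optimized and the controller follows $\pi^*$. □

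### 3.2. Comparison with Earlier Proofs

The original proof takes from the nominal theory a linear program for the optimal cost and another for the cost of a fixed policy. It lets the transition matrices vary in these programs, solves the resulting nonlinear programs by a monotonicity lemma, and closes the gap by weak duality. The proof above takes nothing from the nominal theory beyond (2)–(3). Bellman's nominal recursion, which is (2)–(3′), comes out as a by-product.

A more demanding benchmark is the standard verification argument, which also avoids linear programming. In the leanest form we know, it proves Theorem 1 in four steps.

1. Show by backward induction that $w_t(i;\pi,\tau)\le v_t^\pi(i)$ for all $\pi$ and $\tau$.
2. Build a policy $\tau^\epsilon$ from rows that are $\epsilon$-optimal in (10). Show by a second induction that $w_t(i;\pi,\tau^\epsilon)\ge v_t(i)-(N-t)\epsilon$ for all $\pi$.
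3. Check that $v^{\pi^*}=v$, join the two bounds by weak duality, and let $\epsilon\to0$.
4. Use Step 2 again with the actions frozen to complete (b), and with $\epsilon=0$ to obtain (d).

Lemma 1 replaces the upper and lower estimates by one equality, which is the same for both players. There is no auxiliary policy to construct, no error to carry across stages, and no appeal to weak duality. The only limit involved is the one behind the scalar identity (11). Duality is obtained before any optimal policy enters the argument, because the two sides of (7) are computed by the same equations. It is in these respects that we claim the proof is simpler.

## 4. Infinite-Horizon Problem

Now let the stage costs be $\nu^tc(i,a)$ with $\nu\in[0,1)$. Restrict both players to stationary policies $\pi=(\mathbf a(i))_i$ and $\tau=(p_i^a)_{i,a}$. The vector $w(\pi,\tau)$ of expected discounted costs solves

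$$
q(i,a)=c(i,a)+\nu\,(p_i^a)^\top w,\qquad w(i)=q(i,\mathbf a(i)). \tag{12}
$$

Each variable again occurs in one line, but the lines now refer to one another cyclically. We handle this with the usual estimates for monotone contractions (Shapley 1953, Denardo 1967).

**Theorem 2 (Nilim and El Ghaoui 2005, Theorem 3).** *The equation*

$$
v(i)=\min_{a\in\mathcal A}\big(c(i,a)+\nu\sigma_{\mathcal P_i^a}(v)\big),\qquad i\in\mathcal X, \tag{13}
$$

*has a unique solution, to which the iterates of its right-hand side converge from any starting vector. Componentwise,*

$$
\min_\pi\sup_\tau w(\pi,\tau)=\sup_\tau\min_\pi w(\pi,\tau)=v.
$$

*For each $\pi$, the vector $v^\pi:=\sup_\tau w(\pi,\tau)$ is the unique solution of*

$$
v^\pi(i)=c(i,\mathbf a(i))+\nu\sigma_{\mathcal P_i^{\mathbf a(i)}}(v^\pi),\qquad i\in\mathcal X. \tag{14}
$$

*Actions attaining the minima in (13) form an optimal controller policy. Rows attaining the suprema $\sigma_{\mathcal P_i^a}(v)$ form an optimal policy of nature.*

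**Proof.** Optimize any set of lines in (12) and substitute for $q$. The result is a fixed-point equation for $w$, whose map is nondecreasing and a $\nu$-contraction for $\|\cdot\|_\infty$. By Banach's theorem it has a unique solution, which is the limit of the iterates from any starting vector.

Let $x$ be a remaining variable, belonging to state $i$. Fix the other variables, and call the map $G_x$. Only its $i$th component depends on $x$. Optimizing the line of $x$ replaces $G_x(u)$ by $G(u):=\operatorname{opt}_xG_x(u)$, by Lemma 1 for one stage with terminal cost $\nu u$. Let $w_x$ and $\bar w$ be the fixed points of $G_x$ and $G$. We claim that $\bar w=\operatorname{opt}_x w_x$.

Suppose that $\operatorname{opt}_x$ is a supremum; the other case is symmetric. Then $G_x(\bar w)\le\bar w$, and iterating $G_x$ gives $w_x\le\bar w$. The triangle inequality and the contraction property give

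$$
(1-\nu)\|\bar w-w_x\|_\infty\le\|\bar w-G_x(\bar w)\|_\infty=G(\bar w)(i)-G_x(\bar w)(i).
$$

The right-hand side has infimum zero over $x$, which proves the claim.

Thus Lemma 1 holds for (12). Optimizing all the lines, in either order, gives (13). Optimizing only nature's lines gives (14). If either player uses the policy stated in the theorem and the opponent's lines are optimized, then $v$ solves the resulting system. By uniqueness, that policy guarantees $v$ and is optimal. □

## 5. Example: A Variable That Occurs Twice

Duality can fail when a variable occurs in two lines. This happens in the finite-horizon problem if nature must use the same rows at all stages.

Take $N=2$ and three states, with initial state 1 and with states 2 and 3 absorbing. In state 1, the action *wait* costs 1 and leaves the state unchanged. The action *go* is free, and its transition row at stage $t$ is $(0,1-s_t,s_t)$ with $s_t\in[0,1]$. The only other nonzero costs are $c_1(2,\cdot)=2$ and $c_2(3)=1$. Going at stage 0, going at stage 1, and never going have the respective costs

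$$
2-s_0,\qquad 1+s_1,\qquad 2.
$$

When $s_0$ and $s_1$ are separate variables, both values in (4) equal 2. If we impose $s_0=s_1$, the min-max value is still 2, but the max-min value drops to $3/2$.

If instead $s_0$ and $s_1$ range separately over the open interval $(0,1)$, both values equal 2, but no policy of nature attains the dual value. This is why (4) is written with suprema.

## 6. Concluding Remarks

The robust dynamic programming theorem follows from two features of the equations for the expected cost. Rectangularity lets each variable be chosen separately in its own line. Because the transition rows are probability vectors, every line is continuous and nondecreasing, before and after it is optimized. Each optimization then changes one line and leaves the others alone, so the optimizations commute. Perfect duality expresses this commutation, and the robust recursion is what remains once all of them have been carried out.
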